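\documentclass[reqno,a4paper]{amsart}
\usepackage{amssymb,mathtools,enumitem}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathcal N}
\newcommand{\LL}{\mathcal L}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dv}{div}

\title[Saddle-Shaped Dual Potentials]{Saddle-Shaped Dual Potentials: Discontinuous Optimal Maps between Gaussians for $p>2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study optimal transport for the cost $|x-y|^p$, $p>2$, between two centered nondegenerate Gaussian measures on the plane with commuting covariances. We prove that the optimal map is continuous if and only if the dual potential is convex or concave, and that this happens exactly when the covariances are comparable. In all other cases the map is discontinuous in every neighbourhood of the origin, and the midpoint of the Wasserstein geodesic vanishes on an open set.

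As a consequence, for every $p>2$ and in every dimension $d\ge2$, there are discontinuous optimal maps between Gaussians that are arbitrarily close to each other, and $\varepsilon$-regularity fails near the identity map. The proof rests on a Liouville theorem for the displacement, viewed as a function of the midpoint.
\end{abstract}

\maketitle

\section{Introduction}

Let $\theta(z)=|z|^p/p$ with $p>1$. For probabilities $\mu,\nu$ on $\R^d$ with finite $p$-th moment, the transport problem and its dual read
\begin{equation}\label{OT}
\inf_{\pi\in\Pi(\mu,\nu)}\int\theta(x-y)\,d\pi=\sup_\psi\ \mu(\psi^c)-\nu(\psi),\qquad \psi^c(x):=\inf_y\psi(y)+\theta(x-y).
\end{equation}
When $\mu$ and $\nu$ are nondegenerate Gaussians, the optimal plan is unique and induced by a map $T$, and the optimal potential $\psi$ is unique up to a constant \cite{GM}. The image $\mu_{1/2}$ of $\mu$ under $(\mathrm{id}+T)/2$ is the midpoint of the $W_p$-geodesic from $\mu$ to $\nu$.

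Pramenkovi\'c \cite{Pr} proved that the dual of a weak transport problem can be restricted to convex potentials for all marginals precisely when the cost decreases in convex order. For a classical cost this means concavity in $y$. In \eqref{OT}, convexity of $\psi$ is therefore a property of the marginals, and one may ask what depends on it. For $p=2$ it says that $T$ is a contraction \cite{GJ}, but it has no bearing on continuity. Between centered Gaussians, $\psi$ is then a quadratic form, and $T$ is linear whether this form is convex, concave or a saddle.

Our main result shows that for $p>2$ the third alternative forces a discontinuity.

\begin{theorem}\label{main}
Let $p>2$, and let $\mu=\N(0,A)$ and $\nu=\N(0,B)$ on $\R^2$, where $A$ and $B$ are positive definite and commute. The following are equivalent:
\begin{enumerate}[label=(\roman*)]
\item $T$ has a continuous version;
\item $T$ has a version that is continuous in a neighbourhood of the origin;
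\item $\mu_{1/2}$ has full support;
\item $\psi$ is convex or concave;
\item $B\le A$ or $A\le B$.
\end{enumerate}
\end{theorem}

For instance, the optimal map from $\N(0,I)$ to $\N(0,\diag(1+\varepsilon,1-\varepsilon))$ is discontinuous for every $\varepsilon\in(0,1)$ and every $p>2$. The discontinuity persists in higher dimensions and under perturbations that destroy all symmetry.

\begin{theorem}\label{stable}
Let $p>2$ and $d\ge2$. Let $A,B$ be commuting positive definite $2\times2$ matrices such that $A-B$ is indefinite, and let $\Sigma$ be positive definite of size $d-2$. Then $\N(0,A\oplus\Sigma)$ and $\N(0,B\oplus\Sigma)$ have weak neighbourhoods with the following property. If $\mu'$ and $\nu'$ lie in these neighbourhoods and have finite $p$-th moment, and $\supp\mu'=\R^d$, then no continuous map from $\mu'$ to $\nu'$ is optimal.
\end{theorem}

We write $D_r$ for the open ball of radius $r$ about the origin.

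\begin{corollary}\label{eps}
Let $p>2$, $d\ge2$, $k\in\mathbb N$ and $\delta>0$. There are centered nondegenerate Gaussians on $\R^d$ such that
\begin{enumerate}[label=(\roman*)]
\item their densities, multiplied by a common constant, are $\delta$-close to $1$ in $C^k(D_1)$;
\item $|x-y|\le\delta$ for all $(x,y)$ in the support of the optimal plan with $x\in D_1$ or $y\in D_1$;
\item no version of the optimal map is continuous in a neighbourhood of the origin.
\end{enumerate}
\end{corollary}

Let us compare these statements with earlier work. Loeper \cite{Lo} showed that if a smooth nondegenerate cost violates the weak form of the Ma--Trudinger--Wang condition \cite{MTW}, then some smooth densities have a discontinuous optimal map. These densities are approximations of singular measures. In the opposite direction, for smooth nondegenerate costs there is an $\varepsilon$-regularity theory \cite{DF,OPR}, which gives smoothness whenever the problem is locally close to the trivial one. For power costs, which degenerate on the diagonal, regularity is known for $p$ close to $2$ and suitable separated supports \cite{CGN}, and partial regularity is known away from the fixed points of $T$ \cite{GK}. Corollary \ref{eps} shows that for $p>2$ no $\varepsilon$-regularity theorem holds near the identity. Theorem \ref{main} shows that the singularities already occur between Gaussians, however close $p$ is to $2$.

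The substance of the paper is that (ii) or (iii) implies (v). Under either hypothesis, the displacement $b=y-x$ is a Lipschitz function of the midpoint $m=(x+y)/2$ on a disc. In the plane it solves an equation that is elliptic wherever $b\ne0$, and that reduces to the $q$-Laplace equation, $q=p/(p-1)$, when the two densities are equal and constant. If (v) fails, the solution is saddle-shaped, and we exclude this by a blow-up analysis.

Several ingredients are adapted from other sources. The sign of the displacement comes from a directional form of the five gradients inequality \cite{DMSV,Cai}. Homogeneity of blow-ups comes from a nodal argument in the spirit of \cite{CMV}. The ordinary differential equation in Lemma \ref{hom}, and the bound on its period, are known from \cite{An,DS}. Finally, the implication (v)$\Rightarrow$(iv) is an adaptation of the entropic proof of Caffarelli's contraction theorem \cite{Caf} by Fathi, Gozlan and Prod'homme \cite{FGP}, see also \cite{GS}. We do not treat $1<p<2$, and we do not classify non-commuting pairs or pairs in dimension $d\ge3$.

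\medskip

Section \ref{prelim} derives the equation for the displacement. Section \ref{blow} shows that for Gaussian densities it has no saddle-shaped solution. Theorem \ref{main} is proved in Section \ref{proof}, and its two consequences in Section \ref{app}.

\section{Preliminary Results}\label{prelim}

From now on $p>2$ and $q=p/(p-1)\in(1,2)$. The Hessian $H=D^2\theta$ satisfies
\[
|z|^{p-2}I\le H(z)\le(p-1)|z|^{p-2}I .
\]
Hence every nonzero average of values of $H$ is positive definite, with condition number at most $p-1$. Cyclical monotonicity always refers to the cost $\theta(x-y)$.

\subsection{Dual Potentials}
Let $\mu,\nu$ be nondegenerate Gaussians on $\R^d$. We use the following facts from \cite{GM}, see in particular Theorems 1.2 and 2.7 and Appendix C there. Exactly one coupling $\pi$ has cyclically monotone support. It is the unique optimal plan, and it is induced by a map $T$. Every cyclically monotone set containing $\supp\pi$ lies in the contact set
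\[
\Gamma:=\{(x,y):\varphi(x)-\psi(y)=\theta(x-y)\}
\]
of a pair with $\varphi=\psi^c$ and $\psi(y)=\sup_x\varphi(x)-\theta(x-y)$. Since the marginals have full support, $\varphi$ and $-\psi$ are finite and locally semiconcave. As $\nabla\varphi(x)=\nabla\theta(x-Tx)$ a.e., the pair is unique up to a constant. Thus $\Gamma$ is the largest cyclically monotone set containing $\supp\pi$. Almost every $x$, and almost every $y$, has exactly one partner in $\Gamma$.

We attach to $(x,y)$ its \emph{midpoint} $m=(x+y)/2$ and its \emph{displacement} $b=y-x$.

\begin{lemma}\label{two}
Let $(x,y)\neq(x',y')$ belong to a cyclically monotone set. Let $\bar H$ be the average of $H(y_t-x_s)$, where $x_s$ runs through $[x,x']$ and $y_t$ through $[y,y']$. Then $\langle\bar H(y-y'),x-x'\rangle\ge0$, that is,
\begin{equation}\label{twop}
\langle\bar H(b-b'),b-b'\rangle\le4\langle\bar H(m-m'),m-m'\rangle .
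\end{equation}
In particular, the midpoints of a closed cyclically monotone set form a closed set. If a continuous map on an open set has a cyclically monotone graph, then the midpoints of the graph form an open set.
\end{lemma}

\begin{proof}
We have $\langle\bar H(y-y'),x-x'\rangle=\theta(y'-x)+\theta(y-x')-\theta(y-x)-\theta(y'-x')\ge0$. Since $\bar H\neq0$, this gives $|b-b'|\le2\sqrt{p-1}\,|m-m'|$, which yields closedness. Openness follows by invariance of domain.
\end{proof}

\subsection{Midpoint Fields}
Until the end of Section \ref{proof} we take $d=2$.

\begin{definition}
Let $f,g$ be smooth positive functions on $\R^2$, and let $\Omega$ be a disc or the plane. A Lipschitz map $b:\Omega\to\R^2$ is a \emph{midpoint field} for $(f,g)$ if, with $P=Db$, $x=m-b/2$ and $y=m+b/2$,
\begin{enumerate}[label=(M\arabic*)]
\item $\xi:=|b|^{p-2}b$ is the gradient of a function $w$;
\item $-2H(b)\le D^2w\le2H(b)$ a.e.;
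\item $\rho:=f(x)\det(I-P/2)=g(y)\det(I+P/2)$ a.e.
\end{enumerate}
\end{definition}

We normalize $w(0)=0$ and write $H$ for $H(b)$. Since $D^2w=HP$, on $\{b\ne0\}$ the matrix $P$ is self-adjoint with respect to $H$, with spectrum in $[-2,2]$. On $\{b=0\}$ we have $P=0$ a.e. Thus $|P|\le2\sqrt{p-1}$ and $|\det P|\le4$. Set
\[
\sigma:=\frac{g(y)+f(x)}2,\qquad\tau:=\frac{g(y)-f(x)}{g(y)+f(x)}\in(-1,1).
\]
Then (M3) is equivalent to
\begin{equation}\label{pde}
\Delta_qw=\dv b=-2\tau\Big(1+\frac14\det P\Big).
\end{equation}
A midpoint field on $\R^2$ for constant $f$ and $g$ will be called a \emph{$\tau$-field}.

\begin{lemma}\label{field}
If the midpoints of $\Gamma$ cover a disc $\Omega$, then the displacement is a midpoint field on $\Omega$ for the densities $f,g$ of $\mu,\nu$.
\end{lemma}

\begin{proof}
By Lemma \ref{two}, $b$ is a Lipschitz function of $m$. For two points of $\Gamma$ we have, locally,
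\[
\varphi(x')-\varphi(x)\le\theta(x'-y)-\theta(x-y)=-\xi\cdot(x'-x)+O(|m'-m|^2).
\]
Exchanging the points gives the reverse inequality, because $\xi$ is locally Lipschitz. Likewise $\psi(y')-\psi(y)=-\xi\cdot(y'-y)+O(|m'-m|^2)$. So (M1) holds with $w=-(\varphi(x)+\psi(y))/2$. Letting $m'\to m$ in \eqref{twop} gives (M2). By the area formula and the a.e.\ uniqueness of partners, the integral of either side of (M3) over a Borel set $E\subseteq\Omega$ equals $\pi(m\in E)$.
\end{proof}

\begin{lemma}\label{reg}
\begin{enumerate}[label=(\roman*)]
\item On $\{b\ne0\}$, equation \eqref{pde} is elliptic and $w$ is smooth. If $f,g$ are analytic, then $w$ is analytic there.
\item Let $b^n$ be midpoint fields on discs exhausting the plane, with $b^n(0)$ bounded. Suppose that their densities converge in $C^\infty_{\rm loc}$ to positive constants. Then a subsequence converges locally uniformly to a $\tau$-field $b$, and smoothly on $\{b\ne0\}$.
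\item For a $\tau$-field and $e\in\R^2$, the function $e\cdot\xi$ obeys the strong maximum principle and Hopf's lemma on $\{b\neq0\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Locally in $\{b\ne0\}$, the equation reads $F(D^2w,m)=0$, where
\[
F(S,m)=\tr(H^{-1}S)+\tfrac\tau2\det(H^{-1}S)+2\tau
\]
is Lipschitz in $m$. For $-2H\le S\le2H$ we have
\[
F_S=\big(I+\tfrac\tau2\adj(H^{-1}S)\big)H^{-1}\ge(1-|\tau|)H^{-1}.
\]
Hence the difference quotients of $w$ with small step are $W^{2,\infty}$ solutions of uniformly elliptic linear equations with bounded coefficients and bounded right-hand sides. In the plane they are therefore bounded in $C^{1,\alpha}$, by the Morrey--Nirenberg estimate \cite[Sections 12.1--12.2]{GT}. Thus $w\in C^{2,\alpha}$, and (i) follows from Schauder theory and the analyticity of solutions of analytic elliptic equations.

These estimates depend only on bounds for the densities and on upper and lower bounds for $|b|$. So (ii) follows from the uniform Lipschitz bound and the weak continuity of Jacobian determinants. For (iii), differentiate the equation in the direction $e$. The resulting linear equation has no zeroth order term.
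\end{proof}

We also need the differentiated equation in a form that holds across the zeros of $b$. Define
\[
V^i:=\sigma\big(P+\tfrac\tau2\det P\big)e_i=\sigma\big(I+\tfrac\tau2\adj P\big)Pe_i,\qquad Z:=\nabla b_1+2\tau e_1 .
\]

\begin{lemma}\label{lin}
For a midpoint field and $i=1,2$ we have, in distributions,
\begin{equation}\label{divV}
-\dv V^i=\rho\,\big(\partial_i\log g(y)-\partial_i\log f(x)\big).
\end{equation}
Moreover, a.e.\ and with locally uniform positive constants,
\begin{gather}
|V^i|\le C|Pe_i|,\qquad V^i\cdot\nabla\xi_i\ge c\,|b|^{p-2}|Pe_i|^2,\label{coer}\\
Z\cdot V^1=-\sigma(1-\tau^2)\det P,\qquad\sigma\det(Z,\nabla\xi_i)=-V^i\cdot\nabla\xi_2 .\label{alg}
\end{gather}
\end{lemma}

\begin{proof}
By \eqref{pde}, $V^i=f(x)\adj(Dx)e_i-g(y)\adj(Dy)e_i$. The Piola identity and (M3) give \eqref{divV}.

The other claims are trivial on $\{b=0\}$. Elsewhere, $\nabla\xi_i=HPe_i$, and $I+\frac\tau2\adj P$ is self-adjoint for $H$ with eigenvalues at least $1-|\tau|$. This gives \eqref{coer}. By \eqref{pde} and Cayley--Hamilton,
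\[
P\big(P+\tfrac\tau2\det P\big)=-2\tau P-\det P,\qquad(P+2\tau)\big(P+\tfrac\tau2\det P\big)=-(1-\tau^2)\det P .
\]
The second formula is the first identity in \eqref{alg}. With $S=D^2w$, the first formula gives $-V^i\cdot\nabla\xi_2=\sigma(2\tau S_{2i}+H_{2i}\det P)$. This equals $\sigma\det(SH^{-1}e_1+2\tau e_1,Se_i)=\sigma\det(Z,\nabla\xi_i)$.
\end{proof}

\subsection{Homogeneous Fields}
In polar coordinates $(r,\vartheta)$, consider a field
\[
b=r^\kappa\lambda(\vartheta)\big(\cos\omega(\vartheta),\sin\omega(\vartheta)\big),\qquad\lambda>0 .
\]
Put $\gamma=\omega-\vartheta$ and $E=\cos^2\gamma+(q-1)\sin^2\gamma\in(0,1]$. The field $\xi=|b|^{p-2}b$ is curl-free exactly when
\begin{equation}\label{curl}
\lambda'\cos\gamma=\lambda\big(\kappa+(q-1)\omega'\big)\sin\gamma .
\end{equation}
It is then the gradient of $w=r^k\lambda^{p-1}\cos\gamma/k$, where $k=\kappa(p-1)+1$. On the unit circle,
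\begin{equation}\label{div}
\dv b=\lambda(\kappa+\omega')\cos\gamma+\lambda'\sin\gamma .
\end{equation}
Eliminating $\lambda'$ gives
\begin{equation}\label{omega}
\lambda(\kappa+E\omega')=\cos\gamma\,\dv b .
\end{equation}

We need one of the homogeneous $q$-harmonic functions described in \cite{Ar}.

\begin{lemma}\label{sector}
On some sector of opening less than $\pi/2$ there is a positive $q$-harmonic function that vanishes on the two sides and is homogeneous of degree $k\in(1,p)$.
\end{lemma}

\begin{proof}
Solve $\gamma'=-1-\kappa/E$ and $\lambda'/\lambda=\kappa(2-q)\sin\gamma\cos\gamma/E$. Then \eqref{curl} holds and $\dv b=0$. The angle $\gamma$ decreases from $\pi/2$ to $-\pi/2$ over an interval of length $\int_{-\pi/2}^{\pi/2}E/(E+\kappa)\,d\gamma$. This length is less than $\pi/2$ for $\kappa=1$, hence also for some $\kappa\in(0,1)$.
\end{proof}

\section{Blow-up Considerations}\label{blow}

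Let $Q=(0,\infty)^2$. A \emph{saddle field} is a midpoint field, on a disc about the origin or on the plane, that commutes with both coordinate reflections and satisfies
\begin{equation}\label{S}\tag{S}
b_1\ge0\ge b_2\quad\text{on }\overline Q .
\end{equation}
Then $b_i=0$ where $m_i=0$, and $w$ is even in each variable. Throughout this section, ``Gaussian densities'' means
\begin{equation}\label{G}\tag{G}
f\propto e^{-(\alpha_1x_1^2+\alpha_2x_2^2)/2},\quad g\propto e^{-(\beta_1y_1^2+\beta_2y_2^2)/2},\qquad\alpha_1>\beta_1,\quad\alpha_2<\beta_2 .
\end{equation}
For these, \eqref{divV} becomes
\begin{equation}\label{source}
-\dv V^1=\rho\,\big((\alpha_1-\beta_1)m_1-\tfrac12(\alpha_1+\beta_1)b_1\big).
\end{equation}

\begin{theorem}\label{nosaddle}
There is no saddle field for Gaussian densities with $f(0)\le g(0)$.
\end{theorem}

The cases $f(0)<g(0)$ and $f(0)=g(0)$ are treated separately. Both use the following lemma.

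\begin{lemma}\label{matano}
Let $k>1$. Let $w$ be $C^1$ near $\overline{D_R}$ and even in each variable, with $w(0)=0$ and $w\ge0$ on the $m_1$-axis. Assume that its critical points in $\overline{D_R}$ lie in $(-R,R)\times\{0\}$. Assume further that, away from them, $w$ solves an analytic elliptic equation $F(D^2w,\nabla w,m)=0$ which is invariant under $w\mapsto w_r:=r^{-k}w(r\,\cdot)$.

If $\tilde w$ is a $C^1_{\rm loc}$ limit of $w_{r_n}$, with $r_n\to0$, and solves the same analytic elliptic equation on $\{m_2>0\}$, then $\tilde w$ is homogeneous of degree $k$.
\end{lemma}

\begin{proof}
Differentiating in $r$, we see that $v=m\cdot\nabla w-kw$ solves a linear elliptic equation without zeroth order term away from the critical points. At the critical points $v\le0$. Let $K=\overline{Q\cap D_R}$.

Every component of $\{v>0\}\cap K$ meets the circular arc of $K$. Otherwise $v$ attains its positive maximum over that component inside $D_R$. By evenness and the strong maximum principle, the set of maximum points is then open and closed in $K$, contradicting $v(0)=0$. Since $v$ is analytic on the arc, there are only finitely many components.

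Suppose that $(0,t)$ and $(0,t')$ lie in the same component and that $t<s<t'$. We claim that $v(0,s)\ge0$. A path in the component joining the two points separates $(0,s)$, within $K$, from the $m_1$-axis and from the arc. If $v(0,s)<0$, the component of $\{v<0\}\cap K$ containing $(0,s)$ thus meets neither. The strong minimum principle gives a contradiction as before.

Consequently, either $v(0,t)\ge0$ for all small $t>0$, or $v(0,t)\le0$ for all small $t>0$. So $t^{-k}w(0,t)$ is monotone near $0$, and $\tilde w(0,t)=ct^k$ for all $t>0$. The function $m\cdot\nabla\tilde w-k\tilde w$ therefore vanishes on the positive $m_2$-axis. By evenness, so does its normal derivative. It is an analytic solution of a linear elliptic equation, so it vanishes identically.
\end{proof}

\subsection{Unequal Densities at the Origin}
For $\tau>0$, the field
\[
b^\tau(m):=(0,-2\tau m_2)
\]
is a saddle $\tau$-field. We will show that it is the only one, and that it cannot arise as the blow-up of a Gaussian saddle field.

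\begin{lemma}\label{nozero}
A $\tau$-field with $\tau>0$ that satisfies \eqref{S} has no zero in $\{m_1\ge0,\ m_2>0\}$.
\end{lemma}

\begin{proof}
By \eqref{pde}, $w$ is $q$-superharmonic and is not constant on any open set. Suppose that $b(m^0)=0$ at such a point. By \eqref{S}, $w\ge w(m^0)$ on a small square with upper left corner $m^0$. By the strong minimum principle \cite{HKM}, the inequality is strict inside the square.

Place the vertex of the sector from Lemma \ref{sector} at $m^0$, with both sides pointing into the open square. The comparison principle gives $w-w(m^0)\ge c|m-m^0|^k$ on the bisector near $m^0$, with $k<p$. But $b$ is Lipschitz, so $|w-w(m^0)|\le C|m-m^0|^p$.
\end{proof}

\begin{lemma}\label{b2}
A saddle field with $\tau(0)>0$ satisfies $b_2\le-cm_2$ on $Q$ near the origin, for some $c>0$.
\end{lemma}

\begin{proof}
Suppose that $m^n\to0$ in $Q$ and $b_2(m^n)/m^n_2\to0$. Put $r_n=\max(m_2^n,|b(m^n)|)$ and
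\[
b^n(m)=r_n^{-1}\,b\big((m_1^n,0)+r_nm\big).
\]
Along a subsequence, $m_2^n/r_n\to h$ and $b^n$ converges to a $\tau$-field $\tilde b$ with $\tau=\tau(0)$. It satisfies \eqref{S}, and $\tilde\xi_2\le0$ on the upper half-plane, with equality on the $m_1$-axis.

If $h>0$, then $\tilde\xi_2(0,h)=0$, while $\tilde b(0,h)\ne0$ by Lemma \ref{nozero}. If $h=0$, then $|\tilde b(0)|=1$, and smooth convergence gives $\partial_2\tilde\xi_2(0)=0$. In both cases, Lemmas \ref{reg}(iii) and \ref{nozero} yield $\tilde\xi_2=0$ on $Q$. So $\tilde b=(\tilde b_1(m_1),0)$ on $Q$, and $\tilde b_1'=-2\tau$ by \eqref{pde}. This contradicts $\tilde b_1\ge0$.
\end{proof}

\begin{lemma}\label{hom}
For $\tau>0$, the only saddle $\tau$-field that is homogeneous of degree one is $b^\tau$.
\end{lemma}

\begin{proof}
By Lemma \ref{nozero}, $\lambda$ and $\omega$ are analytic on $(0,\pi)$. On $(0,\pi/2)$ we have $\omega\in[-\pi/2,0]$ and $\gamma\in(-\pi,0)$. Also $\omega(\pi/2)=-\pi/2$. Since $\det P=\lambda^2\omega'$, equations \eqref{pde} and \eqref{omega} give
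\begin{equation}\label{ode}
\lambda\big(E+\tfrac\tau2\lambda\cos\gamma\big)\,\omega'=-(\lambda+2\tau\cos\gamma).
\end{equation}
Condition (M2) in the radial direction says $|\lambda\cos\gamma|\le2E$, so the coefficient of $\omega'$ is positive. Together with \eqref{curl}, \eqref{div} and \eqref{pde}, this is a regular first order system for $(\lambda,\omega)$.

Through every state with $\lambda+2\tau\cos\gamma=0$ passes a rotated copy $-2\tau(m\cdot e)e$ of $b^\tau$, namely the one with $e=(\cos\omega,\sin\omega)$. If $b$ reaches such a state, then uniqueness and symmetry give $b=b^\tau$. Otherwise $\omega'$ has no zero. By the range of $\omega$, we then have $\omega'<0$ and $\lambda+2\tau\cos\gamma>0$. We show that this is impossible.

Since $\omega'<0$, we may use $\xi$ as the independent variable. Its argument $\omega$ ranges over $[-\pi/2,\omega_0)$, where $\omega_0=\omega(0+)$. The function $\Psi(\xi)=|\xi|^q/q+2\tau(\xi\cdot m-w)$ has gradient $b+2\tau m$. By \eqref{pde}, $\det(P+2\tau)=(1-\tau^2)\det P$, and so
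\[
\det D^2\Psi=\frac{1-\tau^2}{\det H}=(1-\tau^2)(q-1)|\xi|^{2q-4}.
\]
By homogeneity, $\Psi=|\xi|^qh(\omega)^q/q$. The radial and angular components of $\nabla\Psi$ give
\begin{equation}\label{h}
h^q=1+\frac{2\tau\cos\gamma}\lambda>0,\qquad h^{q-1}h'=-\frac{2\tau\sin\gamma}\lambda,
\end{equation}
where primes now refer to $\omega$. The equation for $\Psi$ becomes
\[
h''+h=(1-\tau^2)h^{1-2q}.
\]
The energy $h'^2+h^2+\frac{1-\tau^2}{q-1}h^{2-2q}$ is constant, so $h$, $1/h$ and $h'$ are bounded. By \eqref{h}, $\lambda$ is bounded below. Hence $b(e_1)$ is a positive multiple of $e_1$, so that $\omega_0=0$ and $\gamma(0+)=0$.

It follows that $j=(h^2)'$ is positive on $(-\pi/2,0)$ and vanishes at both ends. Integration by parts gives $\int_{-\pi/2}^0(j''+4j)\sin2\omega\,d\omega=0$. On the other hand,
\[
j''+4j=6h'(h''+h)+2h(h''+h)'=4(2-q)(1-\tau^2)h^{1-2q}h'>0
\]
on this interval, a contradiction.
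\end{proof}

The next lemma says that $b^\tau$ is repelling at small scales.

\begin{lemma}\label{repel}
Let $b$ be a saddle field with $\tau_0:=\tau(0)>0$. Assume that either
\begin{enumerate}[label=(\alph*)]
\item $f,g$ are constant and $b_1>0$ on $Q$, or
\item $f,g$ are Gaussian densities.
\end{enumerate}
Then $r^{-1}b(r\,\cdot)$ does not converge locally uniformly to $b^{\tau_0}$ as $r\to0$.
\end{lemma}

\begin{proof}
Suppose that it does. By Lemma \ref{reg}, the convergence is smooth on $\{m_2\ne0\}$. Multiply $f$ and $g$ by a common constant so that $\sigma(0)=1$. We work in $Q$ near the origin, where $b$ is smooth by Lemma \ref{b2}.

\emph{Step 1: Adapted variables.} Put $\Lambda=1-\tau_0^2$ and
\[
u=b_1+2\tau_0m_1,\qquad\zeta=\xi_1,\qquad\eta=-\xi_2,\qquad t=\sqrt{\tfrac{\Lambda}{q-1}}\;\eta^{q-1}.
\]
After rescaling, $u$ and $t$ converge to positive multiples of $m_1$ and $m_2$. In particular, $u+t$ is comparable to $|m|$. Define
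\[
\Phi:=(q-1)\int_0^\zeta(v^2+\eta^2)^{q-2}\,dv .
\]
Since $\det H^{-1}=(q-1)|\xi|^{2q-4}$, we have $-\det P=\det(\nabla\Phi,\nabla\eta)$.

Note that $\Phi\le\zeta^{q-1}\eta^{q-2}$ and $|\nabla\eta|\le C|b|^{p-2}$. Lemma \ref{b2} therefore gives $\Phi|\nabla\eta|\le C|m|^{3-q}m_2^{q-2}$, which is locally integrable. Rescaling and dominated convergence yield, as $r\to0$,
\begin{equation}\label{small}
\int_{Q\cap D_r}\Phi|\nabla\eta|=o(r^3),\qquad\int_{Q\cap D_r}|Pe_1|=o(r^2),\qquad\sup_{Q\cap D_r}\zeta=o(r^{p-1}).
\end{equation}

\emph{Step 2: A test function.} For $s\in[0,1]$ let
\[
\LL_s=s\,\partial_{uu}+\partial_{tt}-(p-2)\,t^{-1}\partial_t .
\]
Fix $\varepsilon=\min(1,p-2)/4$. Choose a smooth nondecreasing $\varsigma$ with $\varsigma=0$ on $[0,1]$, $\varsigma=1$ on some $[L,\infty)$, and $v\varsigma'(v)\le\varepsilon$. For $\delta>0$ set
\[
X^0(u,t)=\frac1u\,h\Big(\frac tu\Big),\qquad h(z)=\int_z^\infty\varsigma\Big(\frac v\delta\Big)\frac{2v}{(1+v^2)^2}\,dv .
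\]
With $z=t/u$, we have $u^3\LL_sX^0=s(z^2h)''+h''-(p-2)h'/z$. Let $s\ge1-\varepsilon$.

For $z\ge L\delta$ we have $X^0=u/(u^2+t^2)$, and the last expression is at least $2(p-2-\varepsilon)(1+z^2)^{-2}$. For $z\le L\delta$ it is at least
\[
2s+2(p-3)\varsigma(z/\delta)-2\varepsilon+o(1)\ge4\varepsilon+o(1)\qquad(\delta\to0).
\]
So we may fix $\delta$ such that $\LL_sX^0>0$ for $u>0$ and $s\in[1-\varepsilon,1]$.

Let $\Theta$ be smooth and convex, zero on $(-\infty,0]$, affine on $[1,\infty)$, with $0<\Theta'\le1$ on $(0,\infty)$. For small $R$ put
\[
X=R^{-1}\,\Theta\big(RX^0-u/R\big).
\]
Then $\LL_sX\ge\Theta'\LL_sX^0$. As a function of $m$, $X$ vanishes on $\{m_1=0\}$ and outside $D_{CR}$. Regarding it as a function of $(u,\eta)$, we have
\[
0\le X\le C|m|^{-1},\qquad|X_u|\le C|m|^{-2},\qquad|X_\eta|\le C|m|^{-p}.
\]
On the set $\mathcal T=\{t\le\delta u\}$ it depends only on $u$, and $0\le X_{uu}\le C|m|^{-3}$.

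Let
\[
J:=\Lambda\Phi X_{uu}+\zeta X_{\eta\eta}.
\]
On $\mathcal T$ we have $0\le J\le C\Phi|m|^{-3}$. Near the origin, the complement of $\mathcal T$ lies in a cone $\{m_2\ge c|m|\}$. There $\det(\nabla u,\nabla\eta)>0$, and $\zeta/\eta\to0$ as $m\to0$. So $\Phi=s\,(q-1)\zeta\eta^{2q-4}$ with $s=s(m)\in[1-\varepsilon,1]$, provided that $R$ is small. The chain rule gives
\begin{equation}\label{J}
J=\Lambda(q-1)\,\zeta\,\eta^{2q-4}\,\LL_sX\ge0\qquad\text{outside }\mathcal T .
\end{equation}

\emph{Step 3: An integral identity.} We have $\sigma=1+O(|m|^2)$ and $\tau=\tau_0+O(|m|^2)$, so $Z=\nabla u+O(|m|^2)$. Also $|\det P|\le C|Pe_1|$ and $|\nabla\zeta|\le C|m|^{p-2}|Pe_1|$. Hence \eqref{alg} gives
\[
V^1\cdot\nabla X=\Lambda X_u\det(\nabla\Phi,\nabla\eta)+X_\eta\det(\nabla u,\nabla\zeta)+\mathcal E .
\]
Here $\mathcal E=0$ in case (a), and $|\mathcal E|\le C|Pe_1|\mathbf 1_{D_{CR}}$ in case (b).

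Let $\chi$ be a radial cutoff with $\chi=0$ on $D_r$, $\chi=1$ outside $D_{2r}$ and $|\nabla\chi|\le C/r$. The exterior derivatives of the forms $\chi\Phi X_u\,d\eta$ and $\chi\zeta X_\eta\,du$ integrate to zero over $Q$. Indeed, both forms vanish on the $m_2$-axis, and the second vanishes near the $m_1$-axis. For the first we insert a cutoff depending on $\eta$, which produces no extra term, and remove it using the integrability of $\Phi|\nabla\eta|$. By \eqref{small}, all terms containing $\nabla\chi$ tend to zero with $r$, and so does $\int_QX\,V^1\cdot\nabla\chi$.

By symmetry, we may test \eqref{divV} with $\chi X$ over $Q$. We obtain, for fixed $R$ and as $r\to0$,
\begin{equation}\label{key}
\int_Q\chi X\,(-\dv V^1)+\int_Q\chi J\det(\nabla u,\nabla\eta)=\int_Q\chi\,\mathcal E+o(1).
\end{equation}

\emph{Step 4: Conclusion.} By \eqref{coer} and \eqref{alg}, $\det(Z,\nabla\eta)\ge0$.

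In case (a), $Z=\nabla u$ and $\dv V^1=0$. So \eqref{key} forces the nonnegative function $J\det(\nabla u,\nabla\eta)$ to vanish a.e. But by \eqref{J} it is positive on the nonempty open set $\{X>0\}\setminus\mathcal T$.

In case (b), $\det(\nabla u,\nabla\eta)\ge-C|m|^2|\nabla\eta|$ on $\mathcal T$. Therefore
\[
J\det(\nabla u,\nabla\eta)\ge-C\,\Phi|\nabla\eta|\,|m|^{-1}\mathbf 1_{D_{CR}}\quad\text{on }Q .
\]
By \eqref{small}, the integrals of this lower bound, of $\mathcal E$ and of $b_1X$ are $o(R^2)$ as $R\to0$. Letting $r\to0$ in \eqref{key} and using \eqref{source}, we get $\int_Q\rho\,m_1X=o(R^2)$. However, $\rho(R\,\cdot)$ converges a.e.\ to a positive constant, and $RX(R\,\cdot)$ converges to a nonnegative function that is positive on an open set. This contradicts Fatou's lemma.
\end{proof}

\begin{proposition}[Liouville theorem]\label{liou}
For $\tau>0$, the only saddle $\tau$-field is $b^\tau$.
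\end{proposition}

\begin{proof}
Suppose first that $b(R,0)\ne0$ for some $R>0$. Then $b_1>0$ on $Q$, by Lemmas \ref{reg}(iii) and \ref{nozero}. Every limit of $r^{-1}b(r\,\cdot)$ as $r\to0$ is a saddle $\tau$-field. It is homogeneous by Lemmas \ref{nozero} and \ref{matano} with $k=p$, so it equals $b^\tau$ by Lemma \ref{hom}. This contradicts Lemma \ref{repel}(a).

Hence $b$ vanishes on the $m_1$-axis. On $Q$ write $\xi=|\xi|(\sin a,-\cos a)$ with $a\in[0,\pi/2]$. Let $a^*=\sup_Qa$, and suppose that $a^*>0$. With $e=(\cos a^*,\sin a^*)$, we have $e\cdot\xi\le0$ on the upper half-plane.

Choose $m^n\in Q$ with $a(m^n)\to a^*$, and let $\tilde b$ be a limit of $b((m^n_1,0)+m_2^n\,\cdot)/m_2^n$. It is a $\tau$-field that satisfies \eqref{S} and vanishes on the $m_1$-axis. Moreover, $e\cdot\tilde\xi\le0$ on the upper half-plane, with equality at $(0,1)$. By Lemmas \ref{reg}(iii) and \ref{nozero}, $e\cdot\tilde\xi=0$ on $Q$. So $\tilde w$ is constant on the axis and on the rays that leave its positive half in the direction $e$. It is then constant on an open set, contradicting \eqref{pde}.

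Thus $a^*=0$, so that $w$ depends only on $m_2$. Now \eqref{pde} gives $b=b^\tau$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{nosaddle} when $f(0)<g(0)$]
By Lemma \ref{reg}(ii) and Proposition \ref{liou}, a saddle field would satisfy $r^{-1}b(r\,\cdot)\to b^{\tau(0)}$. This contradicts Lemma \ref{repel}(b).
\end{proof}

\subsection{Equal Densities at the Origin}
In this case the blow-ups above vanish, and we have to normalize differently. The following estimate, similar in spirit to those of \cite{DaS}, keeps the new limits nondegenerate.

\begin{lemma}\label{moser}
Let $b$ be a saddle field for Gaussian densities, $n\in\mathbb N$ and $i\in\{1,2\}$. For $m^0$ near the origin with $s:=|m^0_i|>0$,
\[
s^{-2}\int_{m^0+D_{s/4}}|\xi_i|^{-n(q-1)}\le C_n\,s^{-3n}.
\]
\end{lemma}

\begin{proof}
We take $i=1$ and $m_1^0>0$. The other cases follow by reflection, or by exchanging $f$ with $g$, $b$ with $-b$, and the two coordinates. Put $\ell=\xi_1^{q-1}$, so that $0\le b_1\le\ell$. Let $\chi$ be a cutoff supported in $m^0+D_{s/2}$, and let $\delta\in(0,1)$.

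Test \eqref{source} with $\chi^2((\xi_1+\delta')^{q-1}+\delta)^{-n}$ and let $\delta'\downarrow0$. On $\{\xi_1>0\}$, \eqref{coer} gives $\xi_1^{q-2}\,V^1\cdot\nabla\xi_1\ge c|Pe_1|^2$, because $|b|^{p-2}=|\xi|^{2-q}$. On $\{\xi_1=0\}$ we have $Pe_1=0$ a.e. Fatou's lemma therefore yields
\[
\int\chi^2\Big(\frac{|Pe_1|^2}{(\ell+\delta)^{n+1}}+\frac{\rho\,s}{(\ell+\delta)^n}\Big)\le C\int\frac{\chi|\nabla\chi||Pe_1|+\chi^2\ell}{(\ell+\delta)^n}.
\]
If $\rho$ is small, then by (M3) one eigenvalue of $P$ is close to $2$ and the other is close to $-2$. Hence $\rho+|Pe_1|^2\ge c$. Since $s$ and $\ell$ are bounded, Young's inequality gives
\[
s\int\chi^2(\ell+\delta)^{-n}\le C\int(\chi^2+|\nabla\chi|^2)(\ell+\delta)^{1-n}.
\]
Iterate this on $n$ shrinking discs and let $\delta\downarrow0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{nosaddle} when $f(0)=g(0)$]
Let $b$ be a saddle field. By \eqref{pde}, $|\Delta_qw|\le C|m|^2$. We use the interior $C^{1,\alpha}$ estimate for functions with bounded $q$-Laplacian \cite{To}. Put
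\[
M(r)=\sup_{0<|m|\le r}|b(m)|/|m| .
\]

\emph{Case 1: $M(r)/r^2$ is unbounded as $r\to0$.} Choosing $r_n$ to nearly maximize $M(r)/r^2$ over $[1/n,r_0]$, we get $r_n\to0$, $M(r_n)/r_n^2\to\infty$ and $M(2r_n)\le8M(r_n)$. Pick $s_n\le r_n$ such that $|b|\ge s_nM(r_n)/2$ somewhere on $\partial D_{s_n}$.

The fields $b(s_n\,\cdot)/(s_nM(r_n))$ are bounded by $8|m|$ on $D_2$, and their divergence tends to zero uniformly. A subsequence converges locally uniformly. We again write $b,\xi,w$ for the limit. Then $w$ is nonconstant, $q$-harmonic and even in each variable, \eqref{S} holds, and $|b|\le8|m|$.

The map $(\xi_1,-\xi_2)$ is $(p-1)$-quasiregular \cite{Ma}, so its zeros are isolated. Its scalar product with $m$ is nonnegative, so its local index at $0$ is one. It is thus $(p-1)$-quasiconformal near $0$, and its inverse is H\"older continuous with exponent $1/(p-1)$ \cite{AIM}. This means that $|b|\ge c|m|$ near $0$.

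By Lemma \ref{matano} with $k=p$, a limit of $r^{-1}b(r\,\cdot)$ is homogeneous of degree one. It is divergence-free, and it vanishes only at the origin. By \eqref{S} and symmetry, $\omega(0)=0$ and $\omega(\pi/2)=-\pi/2$, with $\gamma\in(-\pi,0)$ in between. But \eqref{omega} gives $\omega'=-1/E<-1$ on $(0,\pi/2)$, a contradiction.

\emph{Case 2: $|b|\le C|m|^3$.} Then
\[
-2\tau=G(m)+O(|m|^4),\qquad G(m)=-c_1m_1^2+c_2m_2^2,\quad c_i=\tfrac12|\alpha_i-\beta_i| .
\]
Since $r^{-1}b(r\,\cdot)\to0$ with bounded gradients, $\det P(r\,\cdot)\to0$ weakly. The family $r^{-3}b(r\,\cdot)$ is precompact, and by \eqref{pde} each of its limits as $r\to0$ solves $\Delta_qw=G$ on $\R^2$.

By Lemma \ref{moser} and Fatou's lemma, in such a limit every negative power of $|\xi_i|$ is locally integrable on $\{m_i\ne0\}$. As $\xi_i$ is H\"older continuous, it has no zero there. So the origin is the only critical point. A blow-up of a limit is again a limit. By Lemma \ref{matano} with $k=3(p-1)+1$, some limit is therefore homogeneous with $\kappa=3$.

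For this limit, regard $G$ as a function of $\vartheta$ on the unit circle. Again $\omega$ runs from $0$ to $-\pi/2$ within $[-\pi/2,0]$. By \eqref{omega},
\[
Y:=\frac{G\cos\gamma}{\lambda}=3+E\omega' .
\]
By the mean value theorem, $\omega'(\vartheta_0)=-1$ for some $\vartheta_0\in(0,\pi/2)$, and there $Y\ge2$. Exchanging the coordinates and replacing $w$ by $-w$ preserves the form of the problem and reverses the signs of $G$ and $\cos\gamma$. So we may assume that both are positive at $\vartheta_0$. Then $G>0$ on $[\vartheta_0,\pi/2]$.

Consider any $\vartheta\in[\vartheta_0,\pi/2)$ with $\omega'(\vartheta)=-1$. There $Y\ge2$, so $-\pi/2<\gamma\le-\vartheta$. Hence $G'/G\ge2\cot\vartheta\ge2|\cot\gamma|$. Using $\gamma'=-2$ and \eqref{curl}, we find
\[
Y'=Y\Big(\frac{G'}G+(2-q)|\tan\gamma|\Big)\ge4|\cot\gamma|,\qquad E'=-4(2-q)|\sin\gamma\cos\gamma| .
\]
So $E(\omega'+1)=Y+E-3$ has positive derivative at each of its zeros in $[\vartheta_0,\pi/2)$. It is therefore nonnegative on $[\vartheta_0,\pi/2]$, which gives $Y(\pi/2)\ge2$. But $\gamma(\pi/2)=-\pi$, so $Y(\pi/2)<0$.
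\end{proof}

\section{Proof of the Main Theorem}\label{proof}

It remains to determine the shape of the potential. We begin with incomparable covariances.

\begin{lemma}\label{sign}
If $\mu,\nu$ have the densities \eqref{G}, then $\Gamma$ is invariant under both coordinate reflections, and $b_1m_1\ge0\ge b_2m_2$ on $\Gamma$.
\end{lemma}

\begin{proof}
By uniqueness, $\varphi$ and $\psi$ are even in each variable, which gives the invariance. Comparing a point of $\Gamma$ with its mirror image shows that $x_1y_1\ge0$ on $\Gamma$.

Let $h$ be smooth, bounded and nondecreasing, with bounded derivative, and such that $\{h>0\}=(0,\infty)$ and $h=0$ elsewhere. On each horizontal line $\varphi$ is even and locally semiconcave. So $h(\partial_1\varphi)$ tends to $0$ as $x_1\downarrow0$, and the singular part of its derivative is nonpositive. For $\psi$ the singular part is nonnegative. Integrating by parts along horizontal half-lines gives
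\begin{align*}
\int_{x_1>0}\alpha_1x_1\,h(\partial_1\varphi)\,d\mu&\le\int_{x_1>0}h'(\partial_1\varphi)\,\partial_{11}\varphi\,d\mu,\\
\int_{y_1>0}\beta_1y_1\,h(\partial_1\psi)\,d\nu&\ge\int_{y_1>0}h'(\partial_1\psi)\,\partial_{11}\psi\,d\nu,
\end{align*}
with pointwise second derivatives. The right-hand sides are well defined, since $\pi$-a.e.\ both $\partial_{11}\varphi(x)$ and $-\partial_{11}\psi(y)$ are at most $(p-1)|x-y|^{p-2}$.

For $(x,y)\in\Gamma$, the function $t\mapsto\varphi(x+te_1)-\psi(y+te_1)$ is maximal at $0$. Hence $\pi$-a.e.\ we have $\partial_1\varphi(x)=\partial_1\psi(y)=-\xi_1$ and $\partial_{11}\varphi(x)\le\partial_{11}\psi(y)$. Subtracting the two inequalities gives
\[
\int_{x_1>0}(\alpha_1x_1-\beta_1y_1)\,h(-\xi_1)\,d\pi\le0 .
\]
The integrand is positive where $y_1<x_1$ and zero elsewhere. So $\varphi$ is nonincreasing in $x_1$ on $\{x_1>0\}$.

Now let $(x,y)\in\Gamma$ with $m_1>0$. If $x_1=0$, then $b_1>0$. If $x_1>0$, then for small $t>0$
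\[
0\le\varphi(x-te_1)-\varphi(x)\le\theta(b+te_1)-\theta(b),
\]
so $b_1\ge0$. The claim for the second coordinate follows by exchanging $\mu$ and $\nu$.
\end{proof}

For comparable covariances we follow the scheme of \cite{FGP}, with the Gaussian kernel replaced by a log-concave one.

\begin{lemma}\label{convex}
If $\mu=\N(0,A)$, $\nu=\N(0,B)$ and $0<B\le A$, then $\psi$ is convex.
\end{lemma}

\begin{proof}
Let $\theta_k(z)=\inf_{z'}\theta(z')+k|z-z'|$. This function is convex, $C^1$ and $k$-Lipschitz, and it equals $\theta$ on discs that exhaust the plane. Put $U(x)=\frac12\langle A^{-1}x,x\rangle$ and $W(y)=\frac12\langle B^{-1}y,y\rangle$.

For $\varepsilon>0$, let $\mathcal K$ be the set of $k$-Lipschitz functions $h$ such that $h(0)=0$ and $h+\varepsilon W$ is convex. It is convex, and compact for locally uniform convergence. For $h\in\mathcal K$ define the $k$-Lipschitz functions
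\begin{align*}
\varphi_h(x)&=-\varepsilon\log\int e^{-(h(y)+\theta_k(x-y))/\varepsilon}\,d\nu(y),\\
\hat h(y)&=\varepsilon\log\int e^{(\varphi_h(x)-\theta_k(x-y))/\varepsilon}\,d\mu(x).
\end{align*}
By Pr\'ekopa's theorem, $\varphi_h$ is convex. Substituting $x=y+z$ gives
\[
e^{\hat h(y)/\varepsilon+W(y)}=c\int e^{(\varphi_h(y+z)-\theta_k(z))/\varepsilon+W(y)-U(y+z)}\,dz .
\]
The integrand is log-convex in $y$ because $B^{-1}\ge A^{-1}$, and hence so is the integral. Thus $h\mapsto\hat h-\hat h(0)$ maps $\mathcal K$ continuously into itself. By the Schauder--Tychonoff theorem it has a fixed point $h$.

The measure $e^{(\varphi_h(x)-h(y)-\theta_k(x-y))/\varepsilon}\,d\mu\,d\nu$ has first marginal $\mu$ and second marginal proportional to $\nu$, so it is a coupling. Its relative entropy with respect to $\mu\otimes\nu$ is nonnegative. Therefore the optimal cost for $\theta_k$ is at most $\mu(\varphi_h)-\nu(h)$.

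Along a sequence $\varepsilon\to0$, the fixed points converge to a convex function $\psi_k$, and
\[
\limsup\varphi_h\le\varphi_k:=\inf_y\psi_k(y)+\theta_k(\cdot-y).
\]
By Fatou's lemma, $(\varphi_k,\psi_k)$ is an optimal dual pair for $\theta_k$, with $\varphi_k$ finite and convex. If $\pi_k$ is an optimal plan for $\theta_k$, then $\nabla\varphi_k(x)=\nabla\theta_k(x-y)$ on $\supp\pi_k$. Hence
\[
\langle\nabla\theta_k(x-y)-\nabla\theta_k(x'-y'),x-x'\rangle\ge0\quad\text{for }(x,y),(x',y')\in\supp\pi_k .
\]
Every weak limit of $\pi_k$ has cyclically monotone support, so it equals $\pi$. The inequality passes to $\supp\pi$. Thus $\nabla\varphi$ is monotone on a set of full measure, and $\varphi$ is convex. So is $\psi=\sup_z\varphi(\cdot+z)-\theta(z)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
(v)$\Rightarrow$(iv). If $B\le A$, use Lemma \ref{convex}. If $A\le B$, apply it to the transport from $\nu$ to $\mu$, whose potentials are $(-\psi,-\varphi)$. Its proof shows that both are convex.

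(iv)$\Rightarrow$(i). We show that $\Gamma$ is the graph of a homeomorphism. If $\psi$ is concave, then so is $\varphi=\inf_z\psi(\cdot-z)+\theta(z)$, and we exchange $\mu$ and $\nu$. So let $\psi$ be convex.

For each $x$, the function $\psi+\theta(x-\cdot)$ has a unique minimizer $y=T(x)$, characterized by $\nabla\theta(x-y)\in\partial\psi(y)$. The graph of $T$ is $\Gamma$. Monotonicity of $\partial\psi$ gives
\[
\langle\bar H((x-x')-(y-y')),y-y'\rangle\ge0,
\]
where $\bar H$ is the average of $H$ over $[x-y,x'-y']$. Hence $T$ is $\sqrt{p-1}$-Lipschitz.

Each fibre $T^{-1}(y)=y+(\nabla\theta)^{-1}(\partial\psi(y))$ is nonempty, compact and connected. If it contained two points, its $r$-neighbourhood would have $\mu$-measure at least $cr$ for small $r$. The image of this neighbourhood has $\nu$-measure at most $Cr^2$, a contradiction. So $T$ is a continuous bijection of the plane, hence a homeomorphism.

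(i)$\Rightarrow$(ii) is trivial. Under (i), the midpoints of the graph form an open and closed set by Lemma \ref{two}. So $(\mathrm{id}+T)/2$ is continuous and onto, which gives (iii).

Finally, assume (ii) or (iii), and suppose that (v) fails. After an orthogonal change of variables, the densities have the form \eqref{G}. We claim that the midpoints of $\Gamma$ cover a disc about the origin. Under (iii) this holds because they form a closed set of full $\mu_{1/2}$-measure. Under (ii), the graph of $T$ near the origin lies in $\Gamma$, and $T(0)=0$ by symmetry, so Lemma \ref{two} applies.

This property is preserved if we exchange $\mu$ with $\nu$ and swap the two coordinates. We may thus assume $f(0)\le g(0)$. By Lemmas \ref{field} and \ref{sign}, the displacement is a saddle field, contradicting Theorem \ref{nosaddle}.
\end{proof}

We record what the last step shows. For commuting $A,B$ with $A-B$ indefinite,
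\begin{equation}\label{hole}
\text{the midpoints of $\Gamma$ do not cover any neighbourhood of the origin.}
\end{equation}
In particular, every neighbourhood of the origin contains a disc on which $\mu_{1/2}$ vanishes.

\section{Applications}\label{app}

Let $\mu=\N(0,A\oplus\Sigma)$ and $\nu=\N(0,B\oplus\Sigma)$ on $\R^d$. The planar potentials, regarded as functions on $\R^d$, are still conjugate. Their contact set $\Gamma_d$ is the product of the planar contact set with the diagonal of $\R^{d-2}$. It carries the plan induced by $(T,\mathrm{id})$, which is therefore the optimal one.

\subsection{Stability of the Discontinuity}

\begin{proof}[Proof of Theorem \ref{stable}]
Suppose that $\mu_n\to\mu$ and $\nu_n\to\nu$ weakly, that these measures satisfy the hypotheses, and that there are continuous optimal maps $T_n$. The graph of $T_n$ is the support of an optimal plan $\pi_n$, so it is cyclically monotone. By Lemma \ref{two}, its midpoints fill $\R^d$, and the displacements $b^n:\R^d\to\R^d$ are uniformly Lipschitz.

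Every weak limit of $\pi_n$ has cyclically monotone support, so $\pi_n\to\pi$. Each point of $\supp\pi$ is then a limit of points of $\supp\pi_n$. In particular, the $b^n$ are locally bounded, and a subsequence converges locally uniformly to some $b:\R^d\to\R^d$. The set
\[
\{(m-b(m)/2,\ m+b(m)/2):m\in\R^d\}
\]
is cyclically monotone and contains $\supp\pi$. Hence it lies in $\Gamma_d$. So every point of $\R^d$ is a midpoint of $\Gamma_d$, contradicting \eqref{hole}.
\end{proof}

\subsection{Failure of $\varepsilon$-Regularity}

\begin{proof}[Proof of Corollary \ref{eps}]
Take $\mu=\N(0,R^2I)$ and
\[
\nu_n=\N\big(0,R^2\diag(1+\tfrac1n,1-\tfrac1n,1,\dots,1)\big),\qquad n\ge2 .
\]
Property (i) holds for a fixed large $R$ and all large $n$. Property (iii) follows from Theorem \ref{main}, by restriction to almost every plane parallel to $\R^2\times\{0\}$.

Suppose that (ii) fails for infinitely many $n$. Say $(x_n,y_n)\in\supp\pi_n$ with $x_n\in D_1$ and $|y_n-x_n|>\delta$; the case $y_n\in D_1$ is the same. We may assume that $x_n\to x$ and that the direction of $y_n-x_n$ tends to a unit vector $e$. The plans $\pi_n$ converge to the diagonal coupling of $\mu$. So there are $(x_n',y_n')\in\supp\pi_n$ with both components tending to $x+\delta e/2$.

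The directions of $x_n-x_n'$ and $y_n-y_n'$ then tend to $-e$ and $e$. Since $\bar H$ has condition number at most $p-1$, we get $\langle\bar H(y_n-y_n'),x_n-x_n'\rangle<0$ for large $n$. This contradicts Lemma \ref{two}.
\end{proof}

\end{document}
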